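# Fundamental Memory Limitations in Open Multi-Agent Systems: an $N^{3/4}$ Law for Records Known with Certainty under Gossip Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to subpolynomial factors, how many records an open multi-agent system can keep when its agents have little memory. The $N$ agents interact in uniformly random pairs and are replaced at random times by uninformed newcomers. The mean number $\rho$ of exchanges per lifetime is fixed. The system is initialized with $K$ random bits, and a bit is kept while some agent knows it with certainty, that is, from its own state and without relying on the size or the statistics of the system. With $b$ bits per agent, no algorithm keeps half of the bits in expectation after $t\ge1$ lifetimes unless $K=O\big((b+\log N)^2N\log N/\min\{t,N^{1/4}\}\big)$. Conversely, for every $\rho>1$ and $\varepsilon>0$, anonymous agents with $O(\log N)$ bits and a universal time can keep $N^{3/4-\varepsilon}$ bits for a stretched exponential time, with high probability. Plain copying is thus nearly optimal during the first $N^{1/4}$ lifetimes, after which coding can halt the losses.

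## I. Introduction

In an open multi-agent system, agents keep joining and leaving while an algorithm runs. Any information that must outlive its holders, such as values of departed agents or a shared table, has to be handed to newcomers through the interactions that happen to take place.

Monnoyer de Galland and Hendrickx [1] obtained performance limitations for averaging in such systems. Their tool is the *knowledge set* of an agent, which collects everything that could have reached it. They showed that under pairwise interactions each piece of information spreads as an SIS epidemic, and they listed the preservation of information through departures among the challenges of open systems. Their agents have unlimited memory. In that case a single epidemic carries all the data, and the amount of data is irrelevant.

If each of the $N$ agents has only $b$ bits, the records compete for space. Counting shows that at most $Nb$ random bits can be kept, and one may expect a good algorithm to approach this number. We show that, for records known with certainty and for small memories, the long-run answer is $N^{3/4+o(1)}$.

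### A. State of the art

Capacity under repeated failures is a central question in distributed storage [2]–[4]. In those models, failures trigger an organized repair that reads surviving nodes. Luby [3], for example, obtains a capacity proportional to the total memory, with a repairer that is notified of failures and nodes that hold at least $N$ bits. Augustine et al. [5] maintain data under adversarial churn with $\Theta(\log N)$ copies per item, using committees whose members contact each other by address. In the model of [1], departures are not announced and agents cannot choose their partners.

The closest works concern random replenishment. Nguyen et al. [6] show that random linear network coding gives a piece of data a lifetime exponential in the number of peers, whereas repetition and channel coding give a quadratic one. Niu and Li [7] study how coding within segments reduces the imbalance between blocks caused by churn. Both analyze particular schemes. Our agents interact as in population protocols [8], and the losses caused by plain copying are the genetic drift of the Moran model [9]. We are not aware of an earlier sublinear bound valid for all algorithms in this setting, nor of a construction reaching the exponent $3/4$.

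### B. Contribution

In Section IV we bound the number of records that any algorithm can keep known with certainty, at every time $t\ge 1$. The algorithm may use nonlinear codes, control messages, labels and a universal time. In Section V we match this bound up to $N^{o(1)}$, for $\rho>1$ and memories between $C\log N$ and $N^{o(1)}$ bits. The bound does not cover guesses that are only correct with high probability. It covers data that must be decoded from many agents only when the code has a high enough rate (Corollary 1).

The exponent has a simple informal explanation. A record with $N/K$ copies is lost to random fluctuations in about $N/K$ lifetimes. Repairing it requires prescribed packets to meet, which takes about $\sqrt N$ copies of each, so that about $\sqrt N$ repairs fit in one lifetime. Equating $K/\sqrt N$ with $N/K$ gives $K=N^{3/4}$. The main difficulty is to rule out every other mechanism, including any feedback that would detect and amplify rare records.

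Several ingredients are borrowed. Revealing a random number of samples comes from the pinning technique [10], and charging the effect of a conditioning to its entropy is familiar from parallel repetition [11]. Lemma 5 is a multitype variant of survival estimates of Kolmogorov and Agresti [12]. The repair rule is the usual local correction of Reed–Muller codes [13].

## II. Notations

Logarithms are in base 2, and $H$ and $I$ denote entropy and mutual information. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\rho$, and may change from line to line. We write $a=(1\pm\eta)a'$ for $|a-a'|\le\eta a'$.

We use Chernoff's bound and the inequality $\sum_\omega(\sqrt{Q(\omega)}-\sqrt{P(\omega)})^2\le \mathrm{KL}(Q\|P)$. We also use Freedman's inequality [14], [15]: a martingale $M$ started at $0$, in discrete or continuous time, with jumps at most $a$ and predictable quadratic variation at most $v$, satisfies

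$$\mathbb P[\sup|M|\ge y]\le 2\exp\Big(-\frac{y^2}{2v+2ay}\Big).\tag{1}$$

## III. Problem statement

### A. System description

We use the Gossip model of [1], with the mean lifetime as the unit of time. There are $N\ge2$ agents. Each is replaced at rate $1$, and each pair has an exchange at rate $\rho/(N-1)$, according to independent Poisson clocks. The data is a uniformly distributed vector $x\in\{0,1\}^K$, independent of the clocks. Its entries are called *records*.

**Definition 1 (Algorithm).** An algorithm with $b$ bits consists of a set of at most $2^b$ states and three randomized rules.

- The *initialization* chooses the $N$ initial states as a function of $x$.
- The *arrival rule* chooses the state of a newcomer as a function of the time and of its label in $\{1,\dots,N\}$.
- The *exchange rule* chooses the new states of two interacting agents, taken in random order, as a function of their states and of the time.

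The rules may depend on $N$, $K$ and $\rho$, and their computational cost is not restricted.

### B. Knowledge

We define knowledge through possible executions, as in [16].

**Definition 2 (Knowledge).** Consider any finite population, each of whose agents starts in a state that the initialization can assign under $x$. A state $z$ is *reachable from $x$ at time $t$* if, for some such population and some finite sequence of arrivals, departures and exchanges, an agent can be in state $z$ at time $t$. Let $A_t(z)$ be the set of all $x$ from which $z$ is reachable at time $t$. An agent in state $z$ *knows* a function $g(x)$ at time $t$ if $g$ is constant on $A_t(z)$.

An agent holding a labelled copy of a record knows that record. An agent holding coded packets with their headers knows everything they imply. Conversely, if an algorithm never outputs a wrong value, whatever the population and the sequence of events, then its agents only output values that they know.

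**Lemma 1.** *The following hold.*

1. *If an agent is in state $z$ at time $t$, then $x\in A_t(z)$.*
2. *$A_t(z)$ increases with $t$, and equals $\{0,1\}^K$ if a newcomer can receive $z$ at time $t$.*
3. *If an exchange at time $t$ between states $z,z'$ can produce the state $w$, then $A_t(w)\supseteq A_u(z)\cap A_{u'}(z')$ for all $u,u'<t$.*

*Proof.* The first two claims follow from the definition, since agents may stay idle. For the third, run side by side a population reaching $z$ and one reaching $z'$, and let the two agents meet at time $t$. ∎

### C. Objective

Let $M(t)$ be the number of records known to at least one agent at time $t$. We study the largest number $K^*(t)$ of records for which some algorithm with $b$ bits achieves $\mathbb E M(t)\ge K/2$.

**Remark 1.** The agents whose states have been influenced by the initial ones form an SIS process of expected size at most $Ne^{-(1-\rho)t}$. If $\rho<1$, everything is therefore lost in time $O(\log N)$ with high probability.

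## IV. General upper bound

Define

$$W(t)=\frac{(b+\log N)^2\,N\log N}{\min\{t,N^{1/4}\}}.$$

**Theorem 1.** *Fix $\rho>0$, and let knowledge be as in Definition 2. For every algorithm with $b$ bits, every $t\ge1$ and every $\varepsilon\in(0,1)$,*

$$\mathbb E M(t)\le \varepsilon K+C\varepsilon^{-4}W(t).$$

*In particular, $K^*(t)\le CW(t)$.*

One could try to keep the symbols of a code instead of the records. Let $g_1,\dots,g_n:\{0,1\}^K\to\{0,1\}$ be arbitrary fixed functions, which we call *facts*.

**Corollary 1.** *Let $n\ge K\ge2$ and $r=K/n$. Suppose that, with probability at least $1/2$, the facts known to at least one agent at time $t\ge 1$ determine $x$. Then $K\le Cr^{-4}(\log n)^5W(t)$.*

No code of rate $N^{-o(1)}$ can thus improve the exponent. Both statements follow from the next proposition, which says that almost everything the agents know has a short summary. Let $\mathcal T$ be the set of event times in $[0,t]$.

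**Proposition 1.** *For all facts $g_1,\dots,g_n$, all $t\ge1$ and all $\varepsilon\in(0,1)$, there is a random set $A^*\subseteq\{0,1\}^K$ containing $x$ such that both of the following are at most $\varepsilon n+C\varepsilon^{-4}W(t)$:*

- *the entropy $H(A^*\mid\mathcal T)$;*
- *the expected number of facts known to some agent at time $t$ and not constant on $A^*$.*

We build $A^*$ from a random sample of states. We show that a fact missed by the sample has few holders and is unlikely to be recomputed. We then show that these holders behave like a branching process, which cannot survive for long while remaining small. The proofs are assembled at the end of the section.

### A. Reduction to a window of events

Set

$$T=\lfloor\min\{t,N^{1/4}\}\rfloor,\qquad m=NT,\qquad B=b+2\log N,\qquad \beta=B/\varepsilon,$$

$$\Delta=\frac{\varepsilon T^2}{\log N},\qquad s=\Big\lceil\frac{m}{\varepsilon\Delta}\Big\rceil,\qquad D=\lceil4N\log N\rceil .$$

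If $N$ is bounded or $\Delta<1$, then $Nb\le CW(t)/\varepsilon$, and we can take for $A^*$ the intersection of the sets $A_t(z)$ of all agents. We may thus assume that $N$ is large and $1\le\Delta\le\sqrt N$. This gives $\varepsilon\ge N^{-1/2}$.

Events occur at total rate $N(1+\rho/2)$. The probability that fewer than $m$ occur before $t$ is at most $e^{-cN}=O(\varepsilon)$, and in that case we take $A^*=\{0,1\}^K$. Otherwise let $t_1<\dots<t_m$ be the last $m$ event times, and let $t_0$ be the preceding one, or $0$ if there is none.

We condition on $\mathcal T$, on $x$ and on the states at time $t_0$. Independently of the past, event $e$ is then a replacement of a uniform agent with probability $p=2/(2+\rho)$, and otherwise an exchange of a uniform pair. Let $\omega_e$ describe its participants and their new states, and let $P_e$ be the law of $\omega_e$ given $\omega_{<e}$. Let $X_e$ be the configuration after event $e$.

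We stamp each state with the index $e$ of the event that produced it, using $e=0$ in $X_0$, and we write $A(z)=A_{t_e}(z)$. In this section, "state" now means stamped state. There are at most $2^B$ of them. A state is *true* if $x\in A(z)$, which holds for all states that occur.

An *occurrence* is a pair formed by an agent label and a stamped state that it holds during the window. The set $V$ of occurrences satisfies $|V|\le3m$. A given label takes part in each event with probability at least $1/N$. Hence

$$\mathbb P[\text{some occurrence lasts more than $D$ configurations}]\le Nm\,e^{-D/N}\le 1/N.\tag{2}$$

### B. Construction of the summary

A set $\Sigma$ of true states *settles* fact $k$ if $g_k$ is constant on $\bigcap_{z\in\Sigma}A(z)$. If $\Sigma$ does not settle $k$, a *carrier* of $k$ is a true state $z$ such that $\Sigma\cup\{z\}$ does. Settled facts have no carriers.

To *saturate* $\Sigma$, we repeatedly add the first true state, in a fixed order, that is a carrier of more than $\beta$ facts, until there is none.

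Given the run, draw independent uniform occurrences $v_1,v_2,\dots\in V$. Let $\Sigma_0$ be the saturation of the empty set. Obtain $\Sigma_\ell$ by adding the state of $v_\ell$ to $\Sigma_{\ell-1}$ and saturating. Draw $\Lambda$ uniformly in $\{0,\dots,s-1\}$, and put

$$\Sigma=\Sigma_\Lambda,\qquad A^*=\bigcap_{z\in\Sigma}A(z).$$

Each state added by saturation settles more than $\beta$ new facts, so

$$|\Sigma|\le s+n/\beta.\tag{3}$$

Under our conditioning, $\Sigma$ is a function of the list $S$ of the states of $v_1,\dots,v_\Lambda$, and $H(S)\le sB$. From now on, carriers are taken with respect to $\Sigma$. Two non-carrier occurrences are *complementary* for an unsettled fact if adding both of their states to $\Sigma$ settles it.

**Lemma 2.** *For each $k$, with probability at least $1-9\varepsilon$, either $\Sigma$ settles $k$, or there are at most $\Delta$ carrier occurrences and at most $\Delta^2$ complementary pairs.*

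*Proof.* Fix the run. Let $c_\ell$ be the number of occurrences whose state settles $k$ together with $\Sigma_\ell$. This sequence is nondecreasing. We count the indices $\ell$ at which the conclusion fails for $\Sigma_\ell$.

If $k$ is unsettled and $c_\ell>\Delta$, the next sample settles it with probability at least $\Delta/|V|$. The expected number of such indices is at most $|V|/\Delta$.

Suppose now that $k$ is unsettled, that $c_\ell\le\Delta$, and that the graph of complementary pairs has more than $\Delta^2$ edges. Then

$$\sum_{v}\min\{\deg v,\Delta\}\ge\Delta^2.$$

Indeed, let $h$ be the number of vertices of degree above $\Delta$. The claim is clear if $h\ge\Delta$. Otherwise these vertices span at most $h\Delta$ edges, and every other edge is counted at an endpoint of low degree.

If $v_{\ell+1}=v$, all neighbours of $v$ are counted in $c_{\ell+1}$. Hence $\min\{c_\ell,2\Delta\}$ increases by at least $\Delta^2/|V|$ in expectation. Its total increase is at most $2\Delta$, so the expected number of indices of this second kind is at most $2|V|/\Delta$.

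The index $\Lambda$ is therefore bad with probability at most $3|V|/(s\Delta)\le9\varepsilon$. ∎

### C. Information contained in the samples

The carriers are defined through $S$, which depends on the whole run. Moreover, they influence their own future partners. We control both effects with one entropy estimate.

Let $\gamma=16\Delta/N$. For each $e$, using fresh randomness, let the *probe* $Y_e$ be the state of a uniform agent of $X_{e-1}$ with probability $\gamma$, and be empty otherwise. Since $\Delta T\le T^3\le N/T\le s$, the list $Y$ of all probes satisfies

$$H(Y)\le m\gamma\big(B+\log(3/\gamma)\big)\le CB\Delta T\le CsB.$$

Let $Q_e$ be the conditional law of $\omega_e$ given

$$\mathcal G_e=(\omega_{<e},\,S,\,Y_{>e}).$$

Let $E_{e,k}$ be the set of possible values of $\omega_e$ in which some participant is a carrier of $k$, before or after the event. Define

$$a_{e,k}=\sum_{\omega\in E_{e,k}}\Big(\sqrt{Q_e(\omega)}-\sqrt{P_e(\omega)}\Big)^2,\qquad I_k=\sum_{e=1}^m\mathbb E\,a_{e,k}.$$

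**Lemma 3.** $\sum_k I_k\le C\beta sB$.

*Proof.* An event involves at most four states, each of which is a carrier of at most $\beta$ facts. Thus $\sum_ka_{e,k}\le4\beta\,\mathrm{KL}(Q_e\|P_e)$. By the chain rule,

$$\sum_e\mathbb E\,\mathrm{KL}(Q_e\|P_e)=\sum_eI(\omega_e;S,Y_{>e}\mid\omega_{<e})\le\sum_eI(\omega_e;S,Y\mid\omega_{<e})\le H(S,Y),$$

and $H(S,Y)\le CsB$. ∎

### D. Comparison with a branching process

Fix $k$. An event is *irregular* if it is an exchange between two carriers, or an exchange between two non-carriers that produces a carrier. By Lemma 1, the second case requires a complementary pair, and a newcomer is never a carrier.

A *family* is either an absorbing symbol $\partial$, or a multiset of at most $\Delta$ carriers together with a counter. Step $e$ of a family first adds its size to the counter, and then does one of three things:

- nothing, in which case the step is *idle*;
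- it deletes one member;
- it lets one member have an exchange at time $t_e$ with a non-carrier state, and replaces that member by the carriers among the two resulting states.

A multiset of size above $\Delta$ is replaced by $\partial$. A family *succeeds* if, after step $m$, it is a nonempty multiset with counter at most $\Delta D$.

The *real family* $Z_e$ starts from the carriers in $X_0$, with counter $0$. It takes the steps dictated by the events, and becomes $\partial$ at the first irregular event. As long as it is not $\partial$, it consists of all carriers in $X_e$.

The *virtual family* also starts from $Z_0$, but draws step $e$ from $Y_e$ and fresh randomness. Each member is deleted with probability $p/N$. If $Y_e$ is a non-carrier state, each member has an exchange with it with probability $2(1-p)/(\gamma(N-1))$. These alternatives are mutually exclusive, and the step is idle if none occurs. For every value of $Y_e$, the step is idle with probability at least $1/2$.

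**Lemma 4.** $\mathbb P[\text{the real family succeeds}]\le\mathbb P[\text{the virtual family succeeds}]+19\sqrt{I_k}$.

*Proof.* We may assume $I_k\le1$. Let $F_e(Z)$ be the probability of success for a family that equals $Z$ after step $e$ and then takes virtual steps, with $S$ and $Y_{>e}$ held fixed. The function $F_e$ is $\mathcal G_e$-measurable. The two probabilities in the statement are $\mathbb EF_m(Z_m)$ and $\mathbb EF_0(Z_0)$.

Consider three successors of $Z_{e-1}$. Let $Z_e^\circ$ result from an idle step and $Z_e''$ from a virtual step. Let $Z_e'=\psi(\omega_e)$, where $\psi$ applies an event to $Z_{e-1}$ but treats irregular events as idle. The real family $Z_e$ equals $Z'_e$, except for at most one index $e$, at which it becomes $\partial$ instead.

Given $\mathcal G_e$, the probe $Y_e$ is still a fresh sample of $X_{e-1}$, because it has no effect on the run, on $S$ or on the other probes. In the virtual step, a given member thus meets the state of a given non-carrier agent with probability $2(1-p)/(N(N-1))$, exactly as under $P_e$. Consequently, given $\mathcal G_e$, the laws of $Z_e''$ and $Z_e'$ are the images of $P_e$ and $Q_e$ by $\psi$.

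Let $G$ be $F_e$ or $F_e^2$, and put $g(\omega)=G(\psi(\omega))-G(Z_e^\circ)$. This function is bounded by $1$ in absolute value and vanishes outside $E_{e,k}$. The identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and the Cauchy–Schwarz inequality give

$$\big|\mathbb E[G(Z_e')-G(Z_e'')\mid\mathcal G_e]\big|\le2\Big(a_{e,k}\sum_\omega P_e(\omega)g(\omega)^2\Big)^{1/2}+a_{e,k}.$$

Set $\delta_e=\mathbb E(F_e(Z_e'')-F_e(Z_e^\circ))^2$ and $\delta=\sum_e\delta_e$. Taking expectations, summing and applying Cauchy–Schwarz again, we obtain

$$\sum_e\big|\mathbb EF_e(Z_e')-\mathbb EF_e(Z_e'')\big|\le2\sqrt{\delta I_k}+I_k,\tag{4}$$

$$\sum_e\big|\mathbb EF_e(Z_e')^2-\mathbb EF_e(Z_e'')^2\big|\le4\sqrt{\delta I_k}+I_k.\tag{5}$$

It remains to bound $\delta$. Given $\mathcal G_e$ and $Y_e$, the variable $F_e(Z_e'')$ has mean $F_{e-1}(Z_{e-1})$. The difference $F_e(Z_e'')-F_e(Z_e^\circ)$ vanishes with conditional probability at least $1/2$, so its conditional variance is at least half its conditional second moment. Hence

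$$\mathbb EF_e(Z_e'')=\mathbb EF_{e-1}(Z_{e-1}),\qquad \mathbb EF_e(Z_e'')^2\ge\mathbb EF_{e-1}(Z_{e-1})^2+\delta_e/2.\tag{6}$$

Sum the second relation over $e$ and use (5). Since $Z_e\ne Z_e'$ for at most one index, and $0\le F_e\le1$, we get $\delta/2\le2+4\sqrt{\delta I_k}+I_k\le3+4\sqrt\delta$. Thus $\sqrt\delta\le9$.

Finally, $F_e(Z_e)\le F_e(Z_e')$ because $F_e(\partial)=0$. Summing the first relation of (6) and using (4) gives $\mathbb EF_m(Z_m)-\mathbb EF_0(Z_0)\le18\sqrt{I_k}+I_k$. ∎

The next lemma is proved in Appendix A.

**Lemma 5.** *Consider a branching process over $m$ steps, with finitely many types and a deterministic initial population. At each step, every particle is independently replaced by a list of particles of bounded length. The law of this list depends on the type and on the step, and the list is empty with probability at least $\mu>0$. Let $L$ be the sum of the population sizes at times $0,\dots,m-1$. Then, for all $L_0>0$,*

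$$\mathbb P[\text{survival until time }m,\ L\le L_0]\le\frac{4L_0}{\mu m^2}.$$

**Lemma 6.** *The virtual family succeeds with probability $O(\varepsilon)$.*

*Proof.* Condition on the run and on $S$, so that the probes are independent. At step $e$, each member is deleted or has an exchange according to a law that depends only on $e$ and on its state. It acts with probability at most $5/N$, and is deleted with probability $p/N$.

If the members acted independently instead of exclusively, we would have a process as in Lemma 5, with $\mu=p/N$. For a family of size $\nu\le\Delta$, the two one-step laws are at total variation distance at most $(5\nu/N)^2\le25\Delta\nu/N^2$. Couple the two processes for as long as the size is at most $\Delta$ and the counter at most $\Delta D$. The coupling fails with probability at most $25\Delta^2D/N^2$. The success probability is thus at most

$$\frac{4\Delta DN}{pm^2}+\frac{25\Delta^2D}{N^2}.$$

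Both terms are $O(\varepsilon)$, by the choice of $\Delta$ and because $T^4\le N$. ∎

### E. Proof of the bounds

*Proof of Proposition 1.* Fix $k$, and let $R_e\subseteq E_{e,k}$ be the set of irregular values of $\omega_e$. Put $\chi=8\Delta^2D/N^2=O(\varepsilon)$.

Suppose that $k$ is unsettled and known at time $t$, that the conclusion of Lemma 2 holds, and that the event in (2) does not. Then $X_m$ contains a carrier, by Lemma 1. If no irregular event occurs, the real family therefore succeeds.

Under the same assumptions, at most $2\Delta^2$ pairs of occurrences can cause an irregular event. Each is present in at most $D$ configurations, and each time it is selected with $P_e$-probability at most $4/N^2$. Thus $\sum_eP_e(R_e)\le\chi$.

The indicator $J_e$ of $\sum_{f\le e}P_f(R_f)\le\chi$ is $\mathcal G_e$-measurable, and $Q_e(R_e)\le2P_e(R_e)+2a_{e,k}$. Hence

$$\mathbb P\Big[\text{an irregular event occurs and }\sum_eP_e(R_e)\le\chi\Big]\le\sum_e\mathbb E[J_eQ_e(R_e)]\le2\chi+2I_k.$$

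Together with (2) and Lemmas 2, 4 and 6, this shows that $k$ is known and unsettled with probability at most $C\varepsilon+21\sqrt{I_k}$. By Lemma 3,

$$\sum_k\sqrt{I_k}\le\sqrt{Cn\beta sB}\le\varepsilon n+C\beta sB/\varepsilon\le\varepsilon n+C\varepsilon^{-4}W(t).$$

We now remove the conditioning on $x$ and on $X_0$. Given $\mathcal T$, the map $z\mapsto A(z)$ is fixed, so (3) gives

$$H(A^*\mid\mathcal T)\le B(s+n/\beta+1)\le\varepsilon n+C\varepsilon^{-2}W(t).$$

Dividing $\varepsilon$ by a constant concludes the proof. ∎

*Proof of Theorem 1.* Take $g_k(x)=x_k$, and let $U$ be the number of records that are constant on $A^*$. Since $x\in A^*$, we have $H(x\mid A^*,\mathcal T)\le K-\mathbb EU$. As $x$ is independent of $\mathcal T$, it follows that $\mathbb EU\le H(A^*\mid\mathcal T)$. Add the two bounds of Proposition 1, applied with $\varepsilon/2$. The bound on $K^*(t)$ follows with $\varepsilon=1/4$. ∎

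*Proof of Corollary 1.* List the known facts that are not constant on $A^*$, with their values, using $O(\log n)$ bits each. With probability at least $1/2$, only one element of $A^*$ agrees with this list. The entropy of $x$ given $A^*$, the list and $\mathcal T$ is thus at most $K/2$. Proposition 1 gives $K/2\le C'(\log n)(\varepsilon n+\varepsilon^{-4}W(t))$ for some $C'\ge1$. Take $\varepsilon=r/(4C'\log n)$. ∎

## V. An algorithm matching the bound

**Theorem 2.** *Fix $\rho>1$ and $\varepsilon\in(0,3/4)$. There is $\kappa>0$ such that, for all large $N$, some algorithm with $O(\log N)$ bits has the following property for $K=\lceil N^{3/4-\varepsilon}\rceil$. For every $x$, with probability at least $1-\exp(-N^{\kappa})$, every record is known to at least $N^{1/4}$ agents at all times $t\le\exp(N^{\kappa})$. The algorithm uses the universal time and an encoded initialization, but no labels.*

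**Corollary 2.** *Fix $\rho>1$. If $C\log N\le b\le N^{o(1)}$ and $1\le t\le\exp(N^{o(1)})$, then*

$$K^*(t)=\frac{N^{1+o(1)}}{\min\{t,N^{1/4}\}}.$$

The algorithm never measures how rare a record is. It periodically recomputes each symbol of a code from many others, and this averages out the differences in abundance.

### A. The copy rule

A *register* is blank or holds one packet. All registers of a newcomer are blank. Under the *copy rule*, a blank register takes, at an exchange, the content of the same register of the partner.

Call a collection of packets *neutral* if it changes only by duplications and deletions of one member, which is uniform given the past and the kind of change. The packets in a register under the copy rule are neutral. The next two lemmas are proved in Appendix B.

**Lemma 7.** *Let $\rho>1$. There is $\alpha>0$, depending only on $\rho$, such that the following holds. If a register follows the copy rule and is nonblank at $\nu_0$ agents at time $0$, then with probability at least $1-Ce^{-c\nu_0}$ it is nonblank at no fewer than $\alpha\min\{\nu_0e^{cu},N\}$ agents at all times $u\le N$.*

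We fix an integer $\tau=O(\log N)$ after which this lower bound equals $\alpha N$.

**Lemma 8.** *Let $f$ be the mean of a function with values in $[0,2]$ over a neutral collection of current size $\nu$. Consider a stopping time before which $\nu\ge1/\Upsilon\ge2$ and the compensator of $\sum_{\text{changes}}\nu^{-2}$ is at most $\Upsilon$. For $0<\eta\le1$, we have $f=(1\pm\eta)f(0)$ up to that time, except with probability $2\exp(-\eta^2f(0)/(40\Upsilon))$.*

Under the copy rule, changes occur at rate at most $(1+\rho)\nu$. While the bound of Lemma 7 holds, we can therefore take, for an interval of length $u$,

$$\Upsilon=C(1/\nu_0+u/N).\tag{7}$$

### B. Description of the algorithm

Fix an odd integer $d\ge5$ with $(3d-1)/(4d+24)>3/4-\varepsilon$. Let $q$ be the largest prime with $q^{2d+12}\le N$, and set

$$G=q^d,\qquad J=q^{(d-1)/2},\qquad\delta=q^{-3},\qquad\eta=q^{-5}.$$

Then

$$N/G^2\ge q^{12},\qquad N/(GJ^2q)\ge q^{12}.\tag{8}$$

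The polynomials on $\mathbb F_q^d$ of total degree at most $q-2$ form a linear code of length $G$ and dimension $\binom{d+q-2}{d}\ge(q-1)^d/d!$. Each of them sums to zero on every line, since $\sum_{j\in\mathbb F_q}j^r=0$ for $0\le r\le q-2$. Thus

$$\pi(a)=-\sum_{j=1}^{q-1}\pi(a+jv).\tag{9}$$

We encode $x$ in $J$ such polynomials $\pi_1,\dots,\pi_J$, called *blocks*. The records are placed on an information set of each block, so that every record is one of the values $\pi_i(a)$. By Bertrand's postulate and the choice of $d$, there is room for $K$ records when $N$ is large.

There are two kinds of packets. A *symbol* $(i,a,y)$ states that $\pi_i(a)=y$. A *partial sum* $(i,a,v,j,\sigma)$ states that $\sum_{l=1}^j\pi_i(a+lv)=\sigma$, and we call $a$ its *target*.

Each agent has four registers: *store*, *pool*, *work* and *next*. The first three always follow the copy rule. Initially, the $JG$ symbols are spread as evenly as possible over the $N$ stores. Time is divided into slots of length $O(q\log N)$, assigned to the blocks in cyclic order. A slot of block $i$ proceeds as follows.

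1. **Load.** Each agent sets its pool to the content of its store if that is a symbol of block $i$, and to blank otherwise. It sets its work register to $(i,a,v,0,0)$, with $a\in\mathbb F_q^d$ and $v\ne0$ independent and uniform.
2. **Rounds $j=1,\dots,q-1$.** The agents wait for a time $\tau$, and then go through a *meeting phase* of length $1$. Suppose that, in this phase, an agent with work packet $(i,a,v,j-1,\sigma)$ and a blank next register meets an agent whose pool holds $(i,a+jv,y)$. It then writes $(i,a,v,j,\sigma+y)$ in its next register. At the end of the phase, every agent overwrites work with next, and clears next.
3. **Write.** After a further time $\tau$, each agent independently overwrites its store with probability $1/J$. The new content is $(i,a,-\sigma)$ if its work packet is $(i,a,v,q-1,\sigma)$, and blank otherwise.

By (9), these rules only produce true statements, in any population and along any sequence of events. An agent holding a symbol therefore knows it.

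Definition 1 allows states to change only at events, so the scheduled local operations are performed lazily. An agent stores the integer part of the time of its last event, modulo $N$, and catches up at its next exchange. This reproduces the process above unless some agent is idle for $N-1$ time units, which has probability at most $e^{-N/2}$ before time $e^q$. Postponing a local operation loses no knowledge. The total memory is $O(\log N)$ bits.

### C. Analysis of one slot

Call an event *negligible* if its probability is at most $N^C\exp(-cq^2/\log N)$. A block is *$\theta$-balanced* if each of its symbols makes up a fraction $(1\pm\theta)/G$ of its stored packets. All estimates below are applied up to the first time at which one of them fails.

**Proposition 2.** *Suppose that, at the load, block $i$ is $2\delta$-balanced and occupies at least $cN/J$ stores. Then, outside a negligible event, at least $\alpha N$ work registers are nonblank at the write, and each target makes up a fraction $(1+O(q^{-4}))/G$ of them.*

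*Proof.* Let $h(a)/G$ be the fraction of symbol $a$ in the block at the load. Then $|h-1|\le2\delta$ and $\sum_a(h(a)-1)=0$. Apply Lemmas 7 and 8 to the pool, for which (7) gives $\Upsilon\le CG/N$. By (8), outside a negligible event, the pool has at least $\alpha N$ packets during every meeting phase, and symbol $a$ makes up a fraction $(1\pm\eta)h(a)/G$ of them.

For a partial sum with target $a'$ and direction $v$, define

$$\varphi_{a,j}=\mathbf 1_{\{a'=a\}}\prod_{l=j+1}^{q-1}h(a+lv).$$

The product lies in $[1/2,2]$ because $q\delta=o(1)$. Let $w_{a,j}$ be the mean of $\varphi_{a,j}$ over the work packets just after round $j$, where $j=0$ refers to the load.

For $l\ne0$, the point $a+lv$ is uniform outside $a$, so $h(a+lv)-1$ has mean $-(h(a)-1)/(G-1)$. Expanding the product gives

$$\mathbb E_v\prod_{l=1}^{q-1}h(a+lv)=1+O(q\delta/G)+O(q^2\delta^2)=1+O(q^{-4}).$$

This is where the imbalance is reduced. By Chernoff's bound, $w_{a,0}=(1+O(q^{-4}))/G$ outside a negligible event.

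We claim that, outside a negligible event, round $j$ ends with at least $cN/G$ work packets and

$$w_{a,j}=(1+O(\eta))\,\xi_j\,w_{a,j-1},\tag{10}$$

where $\xi_j$ does not depend on $a$. Assume this for the earlier rounds. The numbers $w_{a,j-1}$ are then within a factor $2$ of each other. Their sum lies in $[1/2,2]$, so each lies in $[1/(4G),4/G]$. Lemmas 7 and 8 apply to the work register with $\Upsilon\le CG/N$. During the meeting phase, it thus has at least $\alpha N$ packets, over which $\varphi_{a,j-1}$ has mean $(1\pm\eta)w_{a,j-1}$.

Let $U_a(u)$ be the sum of $\varphi_{a,j}$ over the next registers at time $u\in[0,1]$ of the phase. We stop if it exceeds $C'N/G^2$, for a large constant $C'$. Each term of this sum disappears at rate $1$, through replacements. Since $\varphi_{a,j}\,h(a+jv)=\varphi_{a,j-1}$, new terms contribute the drift

$$\lambda_a(u)=(1+O(\eta))\,\frac{\rho\,\nu_{\rm work}(u)\,\nu_{\rm pool}(u)}{(N-1)G}\,w_{a,j-1},$$

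where $\nu_{\rm work}$ and $\nu_{\rm pool}$ count nonblank registers. The error term absorbs two further effects. Agents with target $a$ that have already written form a fraction $O(1/G)$ of those with that target. Also, an agent cannot meet itself, which changes a count of order $N/G$ by at most one.

The martingale $e^uU_a(u)-\int_0^ue^{u'}\lambda_a(u')\,du'$ has bounded jumps and predictable quadratic variation $O(N/G^2)$. By (1) and (8), it stays within $\eta N/G^2$ of zero outside a negligible event. The stopping level is then not reached, and

$$U_a(1)=(1+O(\eta))\,\Gamma\,w_{a,j-1},\qquad\Gamma=\int_0^1e^{u-1}\frac{\rho\,\nu_{\rm work}\,\nu_{\rm pool}}{(N-1)G}\,du\ge\frac{cN}{G}.$$

Summing over $a$ gives the claimed number of packets, and dividing by that number gives (10). The constants do not depend on $j$.

After $q-1$ rounds, the $w_{a,q-1}$ agree up to a factor $1+O(q^{-4}+q\eta)=1+O(q^{-4})$. They are the fractions of the targets among the work packets. Applying Lemmas 7 and 8 to the final waiting time concludes the proof. ∎

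### D. Long-term behaviour

*Proof of Theorem 2.* We show that three properties persist, outside a negligible event per slot.

*(i) At least $cN$ stores are nonblank.* A slot that starts with at least $\alpha N/2$ nonblank stores has at least $\alpha^2N/2$ throughout, and at least $\alpha N$ just before the write, by Lemma 7. By Chernoff's bound, the write leaves at least $\alpha N/2$.

*(ii) Each block makes up a fraction between $c/J$ and $C/J$ of the stored packets.* Apply Lemma 8 between two writes, with $\Upsilon=Cq\log N/N$ and tolerance $1/(qJ)$. Since $N/(q^3J^3)\ge q^2$, the fraction of each block changes by a factor $1\pm1/(qJ)$.

At a write, let $\zeta\in[\alpha,1/\alpha]$ be the ratio of nonblank work registers to nonblank stores. By Chernoff's bound, each block loses a proportion $(1\pm\eta)/J$ of its packets, and the number of fresh packets is $(1\pm\eta)\zeta/J$ times the number of nonblank stores. Over one slot, the fraction of each block is therefore multiplied by $1-(\zeta+o(1))/J$, and the current block gains in addition $(\zeta+o(1))/J$.

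Over a cycle of $J$ slots, the fraction of a block is thus multiplied by a factor bounded away from $0$ and $1$, and increased by a term of order $1/J$. This proves (ii). It also shows that fresh packets make up at least a constant proportion $c_0$ of a block just after its write.

*(iii) Each block is $\delta$-balanced initially and after each of its writes, and $2\delta$-balanced at all times.* The initial claim is clear. Until fresh packets are next inserted in a block, its stored packets form a neutral collection. To see this at a write, first reveal how many of them are overwritten, and then delete these one at a time in random order.

By (i) and (ii), the collection has size of order $N/J$. A cycle lasts $O(Jq\log N)$ time units and contains $O(N/J)$ deletions by overwriting. Lemma 8 thus applies with $\Upsilon=CJ^2q\log N/N$. By (8), the block remains $(\delta+2\eta)$-balanced outside a negligible event.

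Proposition 2 then applies to its slot. By Chernoff's bound, the fresh packets are $O(q^{-4})$-balanced, since each symbol is written about $N/(JG)$ times. After the write, the imbalance is at most

$$(1-c_0)(\delta+2\eta)+O(q^{-4})\le\delta$$

for large $N$. This proves (iii).

By a union bound, the three properties hold until time $e^q$, and the lazy implementation is faithful, with probability at least $1-e^{-q}$. Every symbol is then known to at least $cN/(JG)\ge N^{1/4}$ agents. We can take $\kappa=1/(2d+13)$. ∎

*Proof of Corollary 2.* Theorem 1 gives the upper bound, and Theorem 2 gives the lower bound for $t\ge N^{1/4}$. For $t\le N^{1/4}$, spread $K=\lfloor c_1N/(t\log N)\rfloor$ labelled records evenly over one register and use only the copy rule. By Lemmas 7 and 8 with $\eta=1/2$, some record is lost before time $t$ with probability at most $2K\exp(-cN/(Kt))+Ce^{-cN}$. This tends to zero if $c_1$ is small enough. ∎

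## VI. Conclusion

Under uniform pairwise interactions with a fixed $\rho>1$, and with memories between $C\log N$ and $N^{o(1)}$ bits, the number of records that an open system can keep known with certainty decays like $N/t$ and then levels off at $N^{3/4+o(1)}$. This limitation is invisible both to knowledge sets of unlimited size and to a count of the total memory. It comes from the low rate at which agents holding related information can meet.

Two extensions of the upper bound remain open. The first is to algorithms that may output wrong values with small probability, for which Lemma 1 has no direct analogue. The second is to an external decoder that reads all agents, with no condition on the rate of the code. It would also be interesting to determine the exponent on other interaction graphs, where agents meet the same partners repeatedly.

## Appendix

### A. Proof of Lemma 5

We first show that

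$$\mathbb P[\text{survival}]\le\frac{4\,\mathbb EL}{\mu m^2}.\tag{11}$$

For $j<m$, let $\exp(-\phi_j(z))$ be the probability that a particle of type $z$ at time $j$ has no descendant at time $m$. Then $\phi_j\le\ln(1/\mu)$. Let $\Phi_j$ be the expected sum of $\phi_j$ over the population at time $j$, and let $\nu_j$ be its expected size. The survival probability is $1-e^{-\Phi_0}\le\Phi_0$, and we may assume that it is positive.

Consider a particle at time $j\le m-2$ with value $\phi$, and let $U$ be the sum of $\phi_{j+1}$ over its children. Then $\mathbb Ee^{\phi-U}=1$. The function $u\mapsto u-\phi-1+e^{\phi-u}$ is nonnegative, and it is at least $\phi^2/2$ at $u=0$. As $U=0$ with probability at least $\mu$, we get $\mathbb EU\ge\phi+\mu\phi^2/2$. By the Cauchy–Schwarz inequality,

$$\Phi_{j+1}\ge\Phi_j(1+y_j),\qquad y_j=\frac{\mu\Phi_j}{2\nu_j}\le\frac{\mu\ln(1/\mu)}2\le1.$$

Since $1/(1+y)\le1-y/2$ on $[0,1]$, this gives $1/\Phi_j\ge1/\Phi_{j+1}+\mu/(4\nu_j)$. The bound on $\phi_{m-1}$ also gives $1/\Phi_{m-1}\ge\mu/(4\nu_{m-1})$. Therefore

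$$\frac1{\Phi_0}\ge\frac\mu4\sum_{j=0}^{m-1}\frac1{\nu_j}\ge\frac{\mu m^2}{4\,\mathbb EL},$$

which proves (11).

Now weight the law of the process by $e^{-L/L_0}$ and normalize it. The weight factorizes over the particles, so the result is again a branching process. The probability of each list of children is multiplied by the product of the expected weights of their subtrees, and then normalized. This product is at most $1$ and equals $1$ for the empty list, so the empty list still has probability at least $\mu$. Applying (11) to the new law gives

$$\mathbb E\big[e^{-L/L_0}\mathbf 1_{\rm survival}\big]\le\frac{4\,\mathbb E[Le^{-L/L_0}]}{\mu m^2}\le\frac{4L_0}{e\,\mu m^2}.$$

The left side is at least $e^{-1}\,\mathbb P[\text{survival},\ L\le L_0]$. ∎

### B. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* The number $\nu$ of nonblank registers increases at rate $\rho\nu(N-\nu)/(N-1)$ and decreases at rate $\nu$. Choose $\alpha$ with $\rho'=\rho(1-2\alpha)>1$. Put $\theta=\ln\sqrt{\rho'}$ and $c=(\sqrt{\rho'}-1)^2/\theta$, and define

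$$\ell(u)=\alpha\min\{\nu_0e^{cu},N\},\qquad U=\exp(-\theta(\nu-\ell)).$$

While $\ell\le\nu\le2\alpha N$, the drift of $U$ is at most

$$U\big[\nu\big(\rho'(e^{-\theta}-1)+e^\theta-1\big)+\theta c\ell\big]=U(\sqrt{\rho'}-1)^2(\ell-\nu)\le0.$$

While $\nu>2\alpha N$, it is at most $CNe^{-\theta\alpha N}$. At the first time that $\nu\le\ell$, we have $U\ge1$. By optional stopping, this happens before time $N$ with probability at most $e^{-\theta(1-\alpha)\nu_0}+CN^2e^{-\theta\alpha N}$, which gives the claim after reducing $c$. ∎

*Proof of Lemma 8.* Duplicating a member of value $\varphi$ changes $f$ by $(\varphi-f)/(\nu+1)$, and deleting it changes $f$ by $(f-\varphi)/(\nu-1)$. For a uniform member, both changes have mean zero, absolute value at most $4/\nu$ and variance at most $8f/\nu^2$.

Stop also when $|f-f(0)|>\eta f(0)$. The stopped process is a martingale with jumps at most $4\Upsilon$ and predictable quadratic variation at most $16f(0)\Upsilon$. Inequality (1) with $y=\eta f(0)$ gives the result. ∎
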